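# Upgrading survival models repeatedly: CARE stops at the testing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARE method of Underwood et al. (2025) upgrades a survival model by mixing it with a kernel estimator fitted to a new cohort. We ask what happens when each upgraded model becomes the external model for the next cohort, and we determine the exact order of the worst-case error. After $m$ cohorts of size $2n$, with kernel eigenvalues of order $r^{-1/a}$, the mean squared error is of order
$$(mn)^{-1/(1+a)}+\bigl(\sqrt{\log\log n}/n\bigr)^{2/(2+a)},$$
uniformly over $m$ up to any fixed power of $n$. The first term is the minimax rate for the pooled data, which CARE attains without seeing earlier cohorts or knowing how many there were. The second is the squared separation rate for adaptive nonparametric testing. Repeated upgrading can degrade even a perfect initial model to this level. Finally, no upgrading rule can reduce the remainder in our one-step guarantee by more than a factor of order $\log\log n$.

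## 1 Introduction

A clinical risk score is rarely upgraded only once. The PREDICT and QRISK models have each been through several releases, and those preparing a release may be able to query its predecessor without having the records behind it. Underwood et al. (2025) introduced CARE (Convex Aggregation of relative Risk Estimators) for one such step. The method fits kernel estimators on half of a new cohort, and uses the other half to choose both a penalty and a convex combination with the existing model. They show that the result is, up to a constant factor and a nearly parametric remainder, as accurate as the better of its two ingredients.

In this paper we ask whether information accumulates when the output of CARE is fed back as its input. The existing theory does not decide this: its guarantee stays at the one-cohort rate, and a constant factor lost at each step hides any small gain. There is also reason for doubt. An average of kernel estimators reaches the pooled rate only if each is undersmoothed, by an amount that depends on the total sample size, and CARE is not told that size.

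After introducing the model in Section 2 and the iteration in Section 3, we answer the question in Section 4. Theorem 1 shows that sample sizes add, until the squared error reaches the adaptive testing rate of Spokoiny (1996). Theorem 3 shows that this floor is real, including its iterated logarithm. For the first-order Sobolev kernel, the worst-case squared error is of order $n^{-2/3}$ after one upgrade, decreases as $(mn)^{-2/3}$, and settles at $n^{-4/5}(\log\log n)^{2/5}$. Theorem 5 shows that the testing rate also limits the one-step guarantee available to any other rule.

The closest earlier work concerns divide-and-conquer kernel regression. Zhang, Duchi and Wainwright (2015) obtain the pooled rate by averaging undersmoothed estimators, and Xu, Shang and Cheng (2019) tune the penalty using all the blocks. Bayle, Fan and Lou (2023) study distributed estimation in linear Cox models. Online kernel methods use schedules indexed by the sample size (Tarrès and Yao, 2014; Dieuleveut and Bach, 2016), or adapt by storing running statistics or several candidate trajectories (Orabona, 2014; Zhang and Lei, 2023). In our setting, only the prediction function passes from one round to the next. Li and Zhang (2026) and Zhou (2026) give minimax theory for a single correction of a black-box regression model. To our knowledge, neither the pooled rate nor the testing floor has been established for a repeated hold-out update, even in regression.

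Our proofs borrow several ideas. The linear expansion of the kernel estimator is a functional Bahadur representation (Shang and Cheng, 2013; Liu, Mao and Zhao, 2020). The use of curvature along segments with a common endpoint is related to the star algorithm of Audibert (2007). Theorem 3 ends with a drift argument in the style of Hajek (1982), and Theorem 5 uses the random-sign prior of Ingster (1993).

## 2 Set-up

### 2.1 Notation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$, where $P_X$ is the covariate distribution on $\mathcal X$. A relative risk function matters only up to an additive constant, so we identify every estimator with its $P_X$-centred version. Let $\mathcal B_B$ be the set of centred functions with $\|f\|_\infty\le B$.

### 2.2 Data and partial likelihood functions

The survival time $T_S$ and censoring time $T_C\le1$ are conditionally independent given $X$, and $\inf_x\mathbb P(T_C=1\mid X=x)>0$. The conditional hazard of $T_S$ is $\lambda_0(t)e^{f_0(x)}$, where $\Lambda_0(t):=\int_0^t\lambda_0$ satisfies $0<\Lambda_0(1)<\infty$. We observe $X$, $T:=T_S\wedge T_C$ and the event indicator.

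For $n$ independent individuals, let $R_i(t):=\mathbb 1\{T_i\ge t\}$, let $N_i$ be the event counting processes, with average $\bar N$, and let $P_n$ be the empirical measure. Define
$$S_n(f,t):=\frac1n\sum_{i=1}^nR_i(t)e^{f(X_i)},\qquad \ell_n(f):=\int_0^1\log S_n(f,t)\,d\bar N(t)-\frac1n\sum_{i=1}^nf(X_i)N_i(1).$$
With $S:=\mathbb ES_n$, the limiting criterion and the excess risk are
$$\ell_\star(f):=\int_0^1\log S(f,t)\,S(f_0,t)\,d\Lambda_0(t)-\mathbb E\{f(X_1)N_1(1)\},\qquad \mathcal E(f):=\ell_\star(f)-\ell_\star(f_0).$$
On $\mathcal B_B$ we have $\mathcal E(f)\asymp\|f-f_0\|^2$, by Lemma 6(a) below.

### 2.3 Reproducing kernel Hilbert spaces

Let $k$ be a kernel satisfying the Mercer conditions in Appendix B of Underwood et al. (2025), with eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and an RKHS $\mathcal H$ containing the constants. Put $\|f\|_\gamma^2:=\|f\|^2+\gamma\|f\|_{\mathcal H}^2$. We assume that, for some $a\in(0,1)$ and $C_K>0$:

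- **(K1)** $\|f\|_\infty^2\le C_K\gamma^{-a}\|f\|_\gamma^2$ for all $f\in\mathcal H$ and $\gamma\in(0,1]$.
- **(K2)** $\nu_r\ge r^{-1/a}/C_K$ for all $r\ge1$.
- **(K3)** For $\epsilon\in(0,1)$, the space $\mathcal X$ has an $\epsilon$-net of size at most $(C_K/\epsilon)^{C_K}$ in the pseudometric $\|k(\cdot,x)-k(\cdot,y)\|_{\mathcal H}$.

In their notation, (K1) reads $H_{\infty,\gamma}\le C_K\gamma^{-a}$. It implies $\sum_r\nu_r/(\nu_r+\gamma)\le C_K\gamma^{-a}$, so that $\nu_r\asymp r^{-1/a}$.

The shifted first-order Sobolev kernel of their Example 6 satisfies all three conditions with $a=1/2$. Sobolev spaces of order $\beta>d/2$ on $[0,1]^d$ satisfy them with $a=d/(2\beta)$, when $P_X$ has a density bounded above and below. The parameter space is
$$\mathcal F:=\{f\in\mathcal H_0:\|f\|_{\mathcal H}\le1\},\qquad \mathcal H_0:=\{f\in\mathcal H:P_X(f)=0\}.$$

## 3 Methodology

Fix an initial model $F_0$. In round $m\ge1$, an independent cohort supplies $n$ training and $n$ validation observations, with criteria $\ell_n$ and $\tilde\ell_n$. For $\gamma\in\Gamma$, compute
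$$\hat f_\gamma:=\operatorname*{argmin}_{f\in\mathcal H:\,P_n(f)=0}\bigl\{\ell_n(f)+\gamma\|f\|_{\mathcal H}^2\bigr\}.$$
Then let $F_m$ minimise $\tilde\ell_n$ among the functions
$$(1-w)F_{m-1}+w\hat f_\gamma,\qquad \gamma\in\Gamma,\quad w\in\{0,1/n,\dots,1\},$$
with ties broken arbitrarily. This is CARE with $F_{m-1}$ as its one external estimator. We use the geometric grid
$$\Gamma:=\{2^{-j}:j\in\mathbb N_0,\ 2^{-j}\ge n^{-\kappa}\},\qquad \frac2{2+a}<\kappa<\frac{1+a}{a(2+a)}.\tag{1}$$
This range for $\kappa$ is non-empty for every $a\in(0,1)$, and $\kappa=1$ serves for all $a\le1/2$.

We also consider *guarded* CARE, which replaces $\hat f_\gamma$ by zero whenever $\sup\hat f_\gamma-\inf\hat f_\gamma>B$. Throughout, $B$ is a sufficiently large constant. The guard then acts with probability smaller than any power of $1/n$.

## 4 Theoretical analysis

Define
$$L:=\log\log n,\qquad \rho:=(L/n^2)^{1/(2+a)},\qquad m_\star:=n\rho/L,$$
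so that $(m_\star n)^{-1/(1+a)}=\rho$. Constants $c,C>0$ may depend on $k$, $P_X$, $\lambda_0$, the censoring law, $\kappa$ and $B$, but not on $n$, $m$ or $f_0$.

### 4.1 Accumulation of information

**Theorem 1 (Rate of convergence).** *Fix $p\ge1$. For all sufficiently large $n$, all $f_0\in\mathcal F$, all $F_0\in\mathcal B_B$ with $\|F_0-f_0\|\le\delta$, and all $1\le m\le n^p$,*
$$\mathbb E\|F_m-f_0\|^2\le C\Bigl\{\bigl(\delta^{-2(1+a)}+mn\bigr)^{-1/(1+a)}+\rho\Bigr\}.$$
*For guarded CARE, the bound holds for all $m\ge1$.*

An external model with error $\delta$ is therefore worth $\delta^{-2(1+a)}$ observations, which is the sample size at which the minimax error equals $\delta$. Each cohort adds its own size to this total. The model $F_0$ need not be smooth, so the theorem also applies from the last round at which new covariates were introduced.

The proof rests on a bound for the improvement made in one round.

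**Proposition 2 (One upgrade).** *For all sufficiently large $n$, all $f_0\in\mathcal F$ and all $F_0\in\mathcal B_B$, guarded CARE satisfies $\mathbb E\,\mathcal E(F_1)\le Cn^{-1/(1+a)}$ and*
$$\mathbb E\,\mathcal E(F_1)\le\mathcal E(F_0)-c\bigl\{\mathcal E(F_0)\wedge n\mathcal E(F_0)^{2+a}\bigr\}+\frac{CL}n.\tag{2}$$

### 4.2 The error floor

**Theorem 3 (Error floor).** *Fix $p\ge1$. For all sufficiently large $n$, there exists $f_0\in\mathcal F$ such that*
$$\mathbb P\bigl(\|F_m-f_0\|^2\ge c\rho\ \text{ for all } m_0\le m\le n^p\bigr)\ge1-n^{-p}$$
*in each of the following cases: (i) $F_0=0$ and $m_0=0$; (ii) $F_0=f_0$ and $m_0=Cm_\star$.*

**Corollary 4 (Exact rate).** *Fix $p\ge1$ and let $F_0=0$. Uniformly over $1\le m\le n^p$,*
$$\sup_{f_0\in\mathcal F}\mathbb E\|F_m-f_0\|^2\asymp(mn)^{-1/(1+a)}+\rho.$$
*In this range, repeated CARE attains the minimax rate for the pooled data if and only if $m=O(m_\star)$.*

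For Sobolev spaces, $\rho=(\sqrt{\log\log n}/n)^{4\beta/(4\beta+d)}$, the squared adaptive testing rate. The following heuristic explains why. Write $h=\gamma^{-a}$ for the effective dimension. The validation slope towards $\hat f_\gamma$ behaves like a split-sample quadratic test statistic (compare Kim and Ramdas, 2024). Maximising over about $\log n$ weakly correlated scales produces a spurious step of squared length $L/n$ in each round. Such a step has weight $w\approx\sqrt{L/h}$, so old errors persist for about $\sqrt{h/L}$ rounds and accumulate to $\sqrt{Lh}/n$. Equating this with the squared bias $\gamma$ gives $\gamma=\rho$.

The floor comes from selecting the weights and penalties. By (6) below, the plain average of $n$ independent copies of $\hat f_{\min\Gamma}$ has mean squared error at most $n^{-c}\rho$.

### 4.3 Lower bound for arbitrary upgrading rules

One might hope to lower the floor by designing a rule that satisfies (2) with a much smaller remainder. This is impossible, even if the guarantee is required only at $F_0=0$.

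**Theorem 5 (Lower bound for one upgrade).** *For each $c_0>0$ there exists $c_1>0$ such that the following holds for all sufficiently large $n$. If an estimator $U$ with values in $\mathcal B_B$, computed from one cohort, satisfies*
$$\mathbb E\,\mathcal E(U)\le\mathcal E(0)-c_0\bigl\{\mathcal E(0)\wedge n\mathcal E(0)^{2+a}\bigr\}+r_n\quad\text{for all } f_0\in\mathcal F,$$
*then $r_n\ge c_1/n$.*

Thus no guarantee of this form certifies progress below order $n^{-2/(2+a)}$, the non-adaptive testing rate of Ingster (1993).

## Appendix: Proofs and technical details

### A.1 Conventions and quoted results

We take $n$ sufficiently large throughout and write $h:=\gamma^{-a}$. By (1), uniformly over $\gamma\in\Gamma$,
$$h/n\le n^{-c}\sqrt\rho,\qquad h\rho\le n^{-c},\qquad n^{-1}+\min\Gamma\le n^{-c}\rho.\tag{3}$$
Also $m_\star\ge n^c$ and $\log|\Gamma|\asymp L$.

An event holds *with overwhelming probability* (w.o.p.) if, for each $p$, it fails with probability at most $n^{-p}$ for large $n$, uniformly in $f_0$, $\gamma$ and any functions held fixed. We write $Y\prec y$ if $|Y|\le n^\epsilon y$ w.o.p. for each $\epsilon>0$. Let $\|\cdot\|_*$ be the operator norm of a linear or bilinear form on $(\mathcal H,\|\cdot\|_\gamma)$, and put $\|u\|_n^2:=P_n(u^2)$. For fixed $u$ with $\|u\|_\infty\le C$, Bernstein's inequality gives
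$$\|u\|_n^2\le2\|u\|^2+n^{-c}\rho\quad\text{w.o.p.}\tag{4}$$

The next lemma collects results from Appendix E of Underwood et al. (2025), namely their lemmas on restricted strong convexity, local convergence of $D\ell_n$, convergence of $DS_n$, and the Lipschitz properties. Here $D$ denotes a Gateaux derivative.

**Lemma 6 (Quoted bounds).** *Let $f,f_1,f_2$ be bounded by a fixed constant, let $u$ be bounded, and let $s\ge1$.*

*(a) $D\ell_\star(f_0)=0$ and $c\|u-P_X(u)\|^2\le D^2\ell_\star(f)(u,u)\le C\|u\|^2$.*

*(b) With probability at least $1-e^{-s^2}$, for every $g$ on the segment from $f_1$ to $f_2$,*
$$|D\ell_n(g)(u)-D\ell_\star(g)(u)|\le C\bigl(s\|u\|/\sqrt n+s^2\|u\|_\infty/n\bigr).$$

*(c) With probability at least $1-e^{-s^2}$,*
$$\sup_t\|DS_n(f,t)-DS(f,t)\|_*\le C\bigl\{(\sqrt h+s)/\sqrt n+s^2\sqrt h/n\bigr\}.$$

*(d) The map $\ell_n$ is $2$-Lipschitz in the supremum norm, and $\|\hat f_\gamma\|_\infty^2\le C\gamma^{-1}\log n$.*

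Let $A:=D^2\ell_\star(f_0)$, and let $A_0$ be this form when $f_0=0$. The quantity $D^2\ell_\star(f)(u,u)$ is a time integral of weighted variances of $u$. The weights are within a factor $1+O(\|f\|_\infty+\|f_0\|_\infty)$ of those defining $A_0$. By polarisation,
$$|D^2\ell_\star(f)(u,v)-A_0(u,v)|\le C(\|f\|_\infty+\|f_0\|_\infty)\|u\|\|v\|.\tag{5}$$
By Lemma 6(a) and the min–max principle, the $r$th eigenvalues of $A$ and $A_0$ on $(\mathcal H_0,\|\cdot\|_{\mathcal H})$ are of order $r^{-1/a}$. In particular, $\|u\|_{\mathcal H}^2\le Cd^{1/a}\|u\|^2$ on the span $V_d$ of the first $d$ eigenvectors of $A_0$.

### A.2 Linear expansion of the kernel estimator

Let $M_i(t):=N_i(t)-\int_0^tR_ie^{f_0(X_i)}d\Lambda_0$, with average $\bar M$. Put
$$\bar u(t):=\frac{DS(f_0,t)(u)}{S(f_0,t)},\qquad Z(u):=\frac1n\sum_{i=1}^n\int_0^1\{u(X_i)-\bar u(t)\}\,dM_i(t).$$
The summands of $Z(u)$ are independent, centred and bounded by $C\|u\|_\infty$, and their covariance form is $A$. Also $|\bar u(t)|\le C\|u\|$.

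**Lemma 7 (Derivatives of $\ell_n$).**

*(a) $\|D\ell_n(f_0)+Z\|_*\prec\sqrt h/n$.*

*(b) The forms $(P_n-P_X)(u)$, $(P_n-P_X)(uv)$ and $D^2\ell_n(f_0)-A$ have $\|\cdot\|_*$-norm $\prec\sqrt{h/n}$.*

*(c) W.o.p., for all $f$ bounded by a fixed constant and all $u,v$,*
$$cD^2\ell_n(f_0)(u,u)\le D^2\ell_n(f)(u,u)\le C\|u\|_n^2,\qquad |D^3\ell_n(f)(v,v,u)|\le C\|v^2\|_n\|u\|_n.$$

*Proof.* W.o.p., at least $cn$ individuals are at risk at time $1$. The second and third derivatives of $\ell_n$ are $d\bar N$-integrals of joint central moments, under probability weights proportional to $R_i(t)e^{f(X_i)}$. These weights are at most $C/n$ and are comparable to those at $f_0$. This gives (c), using Cauchy–Schwarz for the third derivative.

Define $\bar u_n$ as $\bar u$, with $S_n$ in place of $S$ and $0/0:=0$. When the risk set is non-empty,
$$\bar u_n(t)-\bar u(t)=\frac{(DS_n-DS)(f_0,t)\bigl(u-\bar u(t)\bigr)}{S_n(f_0,t)}.$$
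By Lemma 6(c), this functional of $u$ has norm $\prec\sqrt{h/n}$, uniformly in $t$. It is predictable, and its norm never exceeds $C\sqrt h$. Now
$$D\ell_n(f_0)(u)+Z(u)=\int_0^1(\bar u_n-\bar u)\,d\bar M,$$
and $\bar M$ has quadratic variation at most $1/n$. The Hilbert-space Burkholder–Davis–Gundy inequality (Marinelli and Röckner, 2016), with arbitrarily high moments, proves (a). The same argument gives $\sup_t|\hat\Lambda(t)-\Lambda_0(t)|\prec n^{-1/2}$, where $\hat\Lambda(t):=\int_0^td\bar N/S_n(f_0,\cdot)$.

The first claim in (b) is Lemma 6(c) with $f=0$ and $t=0$. For a bounded weight $\omega(X,T)$, the random form $\omega\,u(X)v(X)$ has rank one and norm at most $Ch$. Its expected square has norm at most $Ch$ and trace at most $Ch^2$. By the operator Bernstein inequality (Minsker, 2017), its sample mean differs from its expectation by $\prec\sqrt{h/n}$. Taking $\omega=1$ gives the second claim. Finally,
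$$D^2\ell_n(f_0)(u,v)=P_n\{e^{f_0}\hat\Lambda(T)uv\}-\int_0^1\bar u_n\bar v_n\,d\bar N.$$
Replacing $\hat\Lambda,\bar u_n,\bar v_n$ by $\Lambda_0,\bar u,\bar v$ changes this form by $\prec\sqrt{h/n}$. The result has expectation $A$, and the operator Bernstein inequality applies to each of its two terms. ∎

Define $\xi_\gamma\in\mathcal H_0$ by
$$A(\xi_\gamma,u)+2\gamma\langle\xi_\gamma,u\rangle_{\mathcal H}=Z(u)\quad\text{for all }u\in\mathcal H_0.$$
If $(\mu_r,\phi_r)$ are the eigenpairs of $A$, with $\|\phi_r\|_{\mathcal H}=1$, then $\xi_\gamma=\sum_rZ(\phi_r)\phi_r/(\mu_r+2\gamma)$.

**Lemma 8 (The linear term).**

*(a) $\mathbb E\xi_\gamma=0$, $\mathbb E\|\xi_\gamma\|_\gamma^2\le Ch/n$ and $\|\xi_\gamma\|_\gamma\prec\sqrt{h/n}$.*

*(b) For any fixed linear functional $\varphi$, we have $\varphi(\xi_\gamma)\prec\|\varphi\|_*/\sqrt n$.*

*(c) $\|\xi_\gamma\|_\infty\prec\sqrt{h/n}$.*

*(d) If $\gamma\le n^{-1/2}$, then $ch/n\le\|\xi_\gamma\|^2\le\|\xi_\gamma\|_\gamma^2\le Ch/n$ w.o.p.*

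*Proof.* The form $A+2\gamma\langle\cdot,\cdot\rangle_{\mathcal H}$ induces a norm equivalent to $\|\cdot\|_\gamma$ on $\mathcal H_0$. By (K1), $\xi_\gamma$ is therefore an average of independent centred vectors of norm at most $C\sqrt h$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives (a).

For (b), write $\varphi(\xi_\gamma)=Z(g)$, where $g$ represents $\varphi$ in this form and so has $\|g\|_\gamma\le C\|\varphi\|_*$. Then apply Bernstein's inequality, using $h\le n$.

For (c), apply (b) to the point evaluations on a $\sqrt\gamma$-net from (K3). Moving to the nearest net point changes $\xi_\gamma$ by at most $\sqrt\gamma\|\xi_\gamma\|_{\mathcal H}\le\|\xi_\gamma\|_\gamma$.

For (d), note that
$$\mathbb EA(\xi_\gamma,\xi_\gamma)=\frac1n\sum_r\frac{\mu_r^2}{(\mu_r+2\gamma)^2}\ge\frac{ch}n.$$
Let $Y$ be either norm in (d), so that $\mathbb EY^2\asymp h/n$. It is the supremum of an empirical process with weak variance at most $C/n$ and summands bounded by $C\sqrt h/n$. Talagrand's inequality (Massart, 2000) gives
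$$\tfrac12\mathbb EY-y_x\le Y\le2\mathbb EY+y_x,\qquad y_x:=C\bigl(\sqrt{x/n}+x\sqrt h/n\bigr),$$
with probability at least $1-2e^{-x}$. Since $h\ge n^{a/2}$, integrating the upper bound shows that $\mathbb EY\asymp\sqrt{h/n}$. Now take $x=\log^2n$. ∎

**Lemma 9 (Expansion).** *W.o.p., for every $\gamma\in\Gamma$,*
$$\|\hat f_\gamma\|_\infty\le C,\qquad \|\hat f_\gamma-f_0-\xi_\gamma\|_\gamma\le C\sqrt\gamma+n^{-c}\sqrt\rho.$$
*If $\|f_0\|^2\le C\rho$, then also, w.o.p.,*
$$\|\hat f_\gamma-\xi_\gamma\|_\gamma\le C\sup_{u\in\mathcal H_0:\,\|u\|_\gamma\le1}A(f_0,u)+n^{-c}\sqrt\rho.$$
*The constants do not depend on $B$.*

*Proof.* The centred estimator minimises the convex function $\Phi(f):=\ell_n(f)+\gamma\|f-P_n(f)\|_{\mathcal H}^2$ over $\mathcal H_0$. By Lemma 7(b), the bilinear form of this penalty differs from $\gamma\langle\cdot,\cdot\rangle_{\mathcal H}$ on $\mathcal H_0$ by a form of norm $\prec\sqrt{\gamma h/n}$.

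Take $g=f_0$ for the first expansion and $g=0$ for the second, and put $v:=g+\xi_\gamma-f_0$. Taylor's theorem, Lemma 7 and the definition of $\xi_\gamma$ give, for $u\in\mathcal H_0$,
$$\bigl|D\Phi(g+\xi_\gamma)(u)-A(g-f_0,u)-2\gamma\langle g,u\rangle_{\mathcal H}\bigr|\le\mathrm{Rem}\cdot\|u\|_\gamma,$$
$$\mathrm{Rem}\prec\frac{\sqrt h}n+\sqrt{\frac hn}\,\|v\|_\gamma+\|v^2\|_n+\sqrt{\frac{\gamma h}n}\,\|g+\xi_\gamma\|_\gamma.$$

If $g=f_0$, then Lemma 8 and $\gamma h\le1$ give $\mathrm{Rem}\prec h/n+n^{-1/2}$. If $g=0$, the additional terms are at most a constant times
$$\sqrt{h/n}\,(\sqrt\rho+\sqrt\gamma)+\|f_0\|_\infty\|f_0\|_n.$$
Here $\|f_0\|_\infty^2\le C\rho^{1-a}$ by (K1), and $\|f_0\|_n^2\le C\rho$ by (4). In both cases, (3) gives $\mathrm{Rem}\le n^{-c}\sqrt\rho$ w.o.p. The norm $b$ of $D\Phi(g+\xi_\gamma)$ is therefore bounded by the right-hand side of the claimed expansion.

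It remains to show that $\|\hat f_\gamma-g-\xi_\gamma\|_\gamma\le Cb$. Functions in the $\|\cdot\|_\gamma$-ball of radius $h^{-1/2}$ about $g+\xi_\gamma$ are uniformly bounded. By Lemma 7(b) and (c), $D^2\Phi(u,u)\ge c'\|u\|_\gamma^2$ on that ball. If $b\sqrt h<c'/2$, convexity places the minimiser within $2b/c'$ of the centre.

Since $b\sqrt h\le C\gamma^{(1-a)/2}+o(1)$, this covers all $\gamma$ below a small constant $\gamma_0$. For $\gamma\ge\gamma_0$, the penalty alone makes $\Phi$ globally strongly convex in $\|\cdot\|_\gamma$, with the same conclusion. The supremum norm bound follows from (K1) and Lemma 8(c). ∎

Let $g_\gamma$ denote the guarded estimator. Since $g_\gamma=\hat f_\gamma$ w.o.p., Lemmas 8(a) and 9 give
$$\|\mathbb Eg_\gamma-f_0\|^2\le C\gamma+n^{-c}\rho,\qquad \mathbb E\|g_\gamma-f_0\|^2\le C(\gamma+\rho+h/n).\tag{6}$$
By Lemma 6(d), the same bounds hold for $\hat f_\gamma$.

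### A.3 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Condition on the training set, and apply Lemma 6(b) along the segment from $f_0$ to each of the $(n+1)|\Gamma|$ candidates. This yields a random variable $\Xi'$ with $\mathbb E\Xi'\le C(\log n)/n$ such that every candidate $f$ satisfies
$$|\tilde\ell_n(f)-\tilde\ell_n(f_0)-\mathcal E(f)|\le\mathcal E(f)/2+\Xi'.$$
Hence $\mathcal E(F_1)\le3\mathcal E(g_\gamma)+4\Xi'$. Taking $\gamma\asymp n^{-1/(1+a)}$ in (6) proves the first claim.

For (2), write $F:=F_0$, $\hat\Delta:=F_1-F$ and $\Psi(\Delta):=\mathcal E(F+\Delta)-\mathcal E(F)$. Call $\Delta$ a *step* if $\Delta=w(g_\gamma-F)$ for some $w\in[0,1]$ and $\gamma\in\Gamma$. Apply Lemma 6(b) on the $|\Gamma|$ segments from $F$ to $g_\gamma$. This yields $\Xi\ge1/n$ with $\mathbb E\Xi\le CL/n$ such that every step satisfies
$$|\tilde\ell_n(F+\Delta)-\tilde\ell_n(F)-\Psi(\Delta)|\le\sqrt\Xi\,\|\Delta\|+\Xi.$$
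Rounding $w$ to the grid changes $\tilde\ell_n$ by at most $C/n$. Therefore, for every step $\Delta$,
$$\Psi(\hat\Delta)\le\Psi(\Delta)+\sqrt\Xi\,(\|\Delta\|+\|\hat\Delta\|)+C\Xi.\tag{7}$$
Strong convexity gives $\Psi(\hat\Delta/2)\le\Psi(\hat\Delta)/2-c\|\hat\Delta\|^2$. Using $\hat\Delta/2$ as the step in (7), we obtain
$$\tfrac12\Psi(\hat\Delta)\le-c\|\hat\Delta\|^2+\tfrac32\sqrt\Xi\,\|\hat\Delta\|+C\Xi.$$
Add this to (7) and maximise over $\|\hat\Delta\|$. For every step $\Delta$,
$$\tfrac32\Psi(\hat\Delta)\le\Psi(\Delta)+\|\Delta\|^2+C\Xi.\tag{8}$$

Put $x:=\mathcal E(F)$, and let $C_1$ be a large constant. If $x\le C_1\rho$, then $nx^{2+a}\le CL/n$, and $\Delta=0$ in (8) proves (2).

Otherwise, choose $\gamma\in\Gamma$ within a factor of two of a small constant multiple of $x$. By (6), we can arrange that $\mathcal E(\mathbb Eg_\gamma)\le x/2$ and $\mathbb E\|g_\gamma-F\|^2\le C(x+x^{-a}/n)$. Convexity gives $D\ell_\star(F)(\mathbb Eg_\gamma-F)\le-x/2$. Since $\Psi(\Delta)\le D\ell_\star(F)(\Delta)+C\|\Delta\|^2$, inequality (8) with a deterministic $w$ gives
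$$\tfrac32\mathbb E\Psi(\hat\Delta)\le-\frac{wx}2+Cw^2\Bigl(x+\frac{x^{-a}}n\Bigr)+\frac{CL}n.$$
Taking $w$ to be a small constant multiple of $1\wedge nx^{1+a}$ proves (2). ∎

*Proof of Theorem 1.* Consider guarded CARE first, so that every $F_m$ lies in $\mathcal B_B$, and let $x_m:=\mathbb E\,\mathcal E(F_m)$. The function $x\wedge nx^{2+a}$ is within a factor $2+a$ of the convex function $\int_0^x(1\wedge ny^{1+a})\,dy$. Moreover, $x_m\le Cn^{-1/(1+a)}$ for $m\ge1$. Proposition 2 and Jensen's inequality therefore give
$$x_{m+1}\le x_m-cnx_m^{2+a}+CL/n,\qquad m\ge1.$$
For a large constant $C_2$, the inequality $x_m\ge C_2\rho$ thus implies
$$x_{m+1}^{-(1+a)}\ge x_m^{-(1+a)}+cn.$$
As $L/n=o(\rho)$, the sequence stays below $2C_2\rho$ once it gets there.

If $x_m>2C_2\rho$, then all of $x_1,\dots,x_m$ exceed $2C_2\rho$. In that case $x_m^{-(1+a)}\ge x_1^{-(1+a)}+c(m-1)n$, while Proposition 2 gives $x_1\le C(\delta^2\wedge n^{-1/(1+a)})$. This proves the guarded bound.

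The guarded and unguarded sequences coincide for $n^p$ rounds w.o.p. By Lemma 6(d), the complementary event contributes $o(\rho)$ to the risk. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* We choose a small constant $\eta$, and then a small constant $\varepsilon$. Until they are fixed, $c$ and $C$ depend on neither, although the threshold for $n$ may.

**Step 1: the relative risk function.** Let $f_0$ be an eigenvector of $A_0$ with $\|f_0\|_{\mathcal H}=1$ and eigenvalue of order $\varepsilon\rho$. Put $\sigma:=\|f_0\|^2\asymp\varepsilon\rho$ and $e:=f_0/\sqrt\sigma$. For $u\in\mathcal H_0$,
$$|A_0(f_0,u)|\le C\bigl(\sqrt\sigma\|u\|\wedge\sigma\|u\|_{\mathcal H}\bigr).$$
Set $\eta_\gamma:=\eta$ if $\gamma\ge\sigma/\eta^2$, and $\eta_\gamma:=1$ otherwise. Since $\|f_0\|_\infty\le n^{-c}$, inequality (5) and Lemma 9 show that, w.o.p.,
$$\|\hat f_\gamma-\xi_\gamma\|\le C\eta_\gamma\sqrt\sigma.\tag{9}$$
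Let $\varphi$ be a linear functional determined by earlier rounds, with $|\varphi(u)|\le\|u\|$. By (9) and Lemma 8(b) and (d), w.o.p.,
$$|\varphi(\hat f_\gamma)|\le C\eta_\gamma\sqrt\sigma\ \text{ for all }\gamma,\qquad \|\hat f_\gamma\|^2\ge\frac{c\,\eta^{2a}}{n\sigma^a}\ \text{ for }\gamma<\sigma/\eta^2.\tag{10}$$
The second bound uses $n\sigma^{1+a}\to0$.

**Step 2: a potential function.** Define the indefinite form
$$Q(u,v):=\langle u,v\rangle-2\langle u,e\rangle\langle v,e\rangle,$$
which satisfies $|Q(u,v)|\le\|u\|\|v\|$. Write $Q(u):=Q(u,u)$ and $Y_m:=\{-Q(F_m)\}\vee(\sigma/4)$. An accurate model has a large potential:
$$\|F_m-f_0\|^2\le\sigma/100\quad\Longrightarrow\quad Y_m\ge0.8\sigma.\tag{11}$$

Let $\mathcal G_m$ be the event that, in each round $j\le m$, the bounds $\|\hat f_\gamma\|_\infty\le C$ and (10) hold, the latter for $\varphi=\langle e,\cdot\rangle$ and for $\varphi=Q(F_{j-1},\cdot)/\|F_{j-1}\|$. This event holds w.o.p. for $m\le n^p$. On it, $\|F_m\|_\infty\le C$ and $|\langle F_m,e\rangle|\le C\sqrt\sigma$, because these bounds hold for both initial models and are preserved by convex combinations.

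Work on $\mathcal G_m$. Write $F:=F_{m-1}$, let $(\gamma,w)$ be the selected pair, and put $\hat f:=\hat f_\gamma$. We have $\|F\|\le\sqrt{Q(F)_+}+C\sqrt\sigma$. Hence (10) and the inequality $2xy\le x^2+y^2$ give
$$2w(1-w)|Q(F,\hat f)|\le(1-w)^2Q(F)_++C\eta_\gamma w\sigma.$$
Also $Q(\hat f)\ge\|\hat f\|^2-C\eta_\gamma^2\sigma$. Expanding $Q(F_m)$ and using $(1-w)^2Y_{m-1}\le Y_{m-1}-w\sigma/4$, we obtain
$$-Q(F_m)\le Y_{m-1}-w\sigma/4-w^2\|\hat f\|^2+C\eta_\gamma w\sigma.$$

Fix $\eta$ so that the last term is at most $w\sigma/8$ when $\gamma\ge\sigma/\eta^2$. For smaller $\gamma$, (10) bounds that term by
$$\tfrac12w^2\|\hat f\|^2+\frac{C\sigma^2}{\|\hat f\|^2}\le\tfrac12w^2\|\hat f\|^2+C\eta^{-2a}n\sigma^{2+a}.$$
With $G_m:=w\sigma+w^2\|\hat f\|^2$, it follows in both cases that
$$-Q(F_m)\le Y_{m-1}-G_m/8+C\eta^{-2a}\varepsilon^{2+a}L/n.\tag{12}$$

**Step 3: validation forces a move.** Condition on a history in $\mathcal G_{m-1}$ with $Y_{m-1}>\sigma/4$. We claim that, with conditional probability $1-o(1)$,
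$$G_m\ge c_2L/n,\tag{13}$$
where $c_2>0$ does not depend on $\varepsilon$. Since $Q(F)<0$, we have $\|F\|^2\le2\langle F,e\rangle^2\le C\sigma$. Lemma 6(a) then gives
$$|D\ell_\star(F)(u)|\le C\sqrt\sigma\|u\|.\tag{14}$$

By (3), we can choose $\gamma_1>\dots>\gamma_J$ in $\Gamma\cap(0,\rho/\log n]$, with $J\asymp\log n$ and consecutive ratios equal to a large constant. Put $\xi_j:=\xi_{\gamma_j}$ and $t_j^2:=A(\xi_j,\xi_j)$. By Lemma 8, $t_j^2\asymp\gamma_j^{-a}/n$ w.o.p., and $\|\xi_j\|_\infty/t_j\prec1$. For $i<j$, w.o.p.,
$$A(\xi_i,\xi_j)=\sum_r\frac{\mu_rZ(\phi_r)^2}{(\mu_r+2\gamma_i)(\mu_r+2\gamma_j)}\le\sum_r\frac{Z(\phi_r)^2}{\mu_r+2\gamma_i}\le C\|\xi_i\|_{\gamma_i}^2\le\frac{t_it_j}2.$$

Let $\tilde Z$ be the analogue of $Z$ on the validation set. Given the training set, $(\sqrt n\,\tilde Z(\xi_j)/t_j)_{j\le J}$ is a normalised sum of independent centred vectors. Their coordinates are $\prec1$, with unit variances and correlations at most $1/2$. As $J\asymp\log n$, Yurinskii's coupling (Pollard, 2002, Chapter 10) approximates this sum, to within $o(1)$ in probability, by a Gaussian vector with the same covariance. By Sudakov's inequality and Gaussian concentration, with probability $1-o(1)$ there is a $j$ such that
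$$\tilde Z(\xi_j)\ge ct_j\sqrt{L/n}.\tag{15}$$

We next transfer (15) to the direction $u_j:=\hat f_{\gamma_j}-F$. By (9), $\|u_j-\xi_j\|\le C\sqrt\sigma$. Thus (14) and Lemma 6(b) give $|D\tilde\ell_n(F)(u_j-\xi_j)|\le C\sigma$ w.o.p. Further, Lemma 7 and (4), applied to the validation set, show that
$$D\tilde\ell_n(F)+\tilde Z=\{D\tilde\ell_n(F)-D\tilde\ell_n(f_0)\}+\{D\tilde\ell_n(f_0)+\tilde Z\}$$
has $\|\cdot\|_*$-norm at most $C\sqrt\sigma$ w.o.p. This functional is independent of the training set, so by Lemma 8(b) its value at $\xi_j$ is $\prec\sqrt{\sigma/n}$. These bounds hold simultaneously for all $j$. For the index in (15), we conclude that
$$-D\tilde\ell_n(F)(u_j)\ge\tilde Z(\xi_j)-C\sigma\ge ct_j\sqrt{L/n},$$
because $t_j\sqrt{L/n}\ge c\rho(\log n)^{a/2}$.

Since $t_j^2\ge cm_\star\rho$, Lemma 7(c) and (4) bound the second derivative of $w'\mapsto\tilde\ell_n(F+w'u_j)$ on $[0,1]$ by $Ct_j^2$. Take $w'$ to be a small constant multiple of $\sqrt{L/n}/t_j$, which lies in $[0,1]$. This decreases $\tilde\ell_n$ by at least $cL/n$, and rounding $w'$ to the grid costs only $C/n$. Therefore
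$$\tilde\ell_n(F)-\tilde\ell_n(F_m)\ge cL/n.\tag{16}$$

On the other hand, (10) and (14) give $|D\ell_\star(F)(\hat f_\gamma-F)|\le C\sigma$ for every $\gamma$, w.o.p. Use convexity, and Lemma 6(b) with $s^2=2\log|\Gamma|$ for each $\gamma$. With probability $1-o(1)$, the selected pair satisfies
$$\tilde\ell_n(F)-\tilde\ell_n(F_m)\le-wD\tilde\ell_n(F)(\hat f-F)\le Cw\bigl(\sigma+\|\hat f-F\|\sqrt{L/n}\bigr)\le C\bigl(G_m+\sqrt{G_mL/n}\bigr).$$
Comparison with (16) proves (13).

**Step 4: drift.** Put $\tau:=c_2L/(16n)$, and fix $\varepsilon$ so that the last term of (12) is at most $\tau/2$. Let $W_m:=(Y_m-\sigma/4)/\tau\ge0$. On $\mathcal G_m$,
$$W_m\le\bigl(W_{m-1}+\tfrac12-2\cdot\mathbb 1\{G_m\ge c_2L/n\}\bigr)_+.$$
When $W_{m-1}>0$, the indicator equals one with conditional probability at least $3/4$. Since $\tfrac14\exp(1/2)+\exp(-3/2)<2/3$,
$$\mathbb E\{\exp(W_m)\mathbb 1_{\mathcal G_m}\}\le\tfrac23\,\mathbb E\{\exp(W_{m-1})\mathbb 1_{\mathcal G_{m-1}}\}+2.$$
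Iterating, the left-hand side is at most $(2/3)^m\exp(W_0)+6$.

If $F_0=0$, then $W_0=0$. If $F_0=f_0$, then $W_0=3\sigma/(4\tau)$, and $(2/3)^m\exp(W_0)\le1$ for $m\ge2\sigma/\tau\asymp m_\star$. In both cases, (11) and Markov's inequality give, for $m\ge m_0$,
$$\mathbb P\bigl(\{\|F_m-f_0\|^2\le\sigma/100\}\cap\mathcal G_m\bigr)\le7\exp\{-\sigma/(2\tau)\}\le7\exp(-cm_\star).$$
A union bound over $m\le n^p$ completes the proof. ∎

*Proof of Corollary 4.* In view of Theorems 1 and 3, it suffices to show that the minimax risk from $2mn$ observations is of order $(mn)^{-1/(1+a)}$. The upper bound is (6) at the pooled sample size.

For the lower bound, take $d\asymp(mn)^{a/(1+a)}$, and consider the functions with coefficients $\pm c/\sqrt{mn}$ in an $L_2(P_X)$-orthonormal basis of $V_d$. They lie in $\mathcal F$ for small $c$. For one observation, the Kullback–Leibler divergence between bounded relative risks $f$ and $g$ is at most $C\|f-g\|^2$. Assouad's lemma gives a lower bound of order $d/(mn)$, as required. ∎

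### A.5 Proof of Theorem 5

Write $\mathbb E_0$ for expectation when $f_0=0$. The hypothesis at $f_0=0$ gives $\mathbb E_0\|U\|^2\le Cr_n$.

The inner product $I(u,v):=\mathbb E_0\{\Lambda_0(T)u(X)v(X)\}$ induces a norm equivalent to $\|\cdot\|$. Take $d:=\lfloor n^{2a/(2+a)}\rfloor$ and an $I$-orthonormal basis $\psi_1,\dots,\psi_d$ of $V_d$. With independent random signs $\epsilon_r$ and a small constant $b>0$, set
$$f:=\Bigl(\frac b{n\sqrt d}\Bigr)^{1/2}\sum_{r=1}^d\epsilon_r\psi_r.$$
Then $f\in\mathcal F$, and $\|f\|^2\asymp x:=n^{-2/(2+a)}$.

Condition (K1) at $\gamma=d^{-1/a}$ gives $\sum_r\psi_r^2\le Cd$ pointwise. By Hoeffding's inequality on a $\sqrt x$-net from (K3), we have $\|f\|_\infty\le\zeta:=C\sqrt{x\log n}$ with probability at least $1/2$. Let $\pi$ be the law of $f$ conditional on this event. Since $a<1$, we have $n\zeta^3\to0$.

The likelihood ratio of one observation, relative to $f_0=0$, is
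$$l_f=\exp\bigl\{f(X)N_1(1)-(e^{f(X)}-1)\Lambda_0(T)\bigr\}.$$
It satisfies $l_fl_g=l_{f+g}\exp\{(e^f-1)(e^g-1)\Lambda_0(T)\}$. Hence $\mathbb E_0(l_fl_g)=1+I(f,g)+O(\zeta^3)$ on the support of $\pi$. The likelihood ratios $\mathcal L_f$ of the whole cohort therefore obey
$$\mathbb E_0(\mathcal L_f\mathcal L_g)\le2\exp\{2nI(f,g)\}.$$
For independent unconditioned draws $f$ and $g$, the variable $nI(f,g)$ is $b/\sqrt d$ times a sum of $d$ independent signs, and so is sub-Gaussian. Conditioning increases non-negative expectations by a factor of at most four. With $\bar{\mathcal L}:=\int\mathcal L_f\,d\pi(f)$ and $\tilde f:=\int f\mathcal L_f\,d\pi(f)$, it follows that
$$\mathbb E_0\bar{\mathcal L}^2\le C,\qquad \mathbb E_0I(\tilde f,\tilde f)\le2\iint|I(f,g)|\exp\{2nI(f,g)\}\,d\pi\,d\pi\le\frac Cn.$$

When the true function is $f$, convexity, Lemma 6(a) and (5) give
$$\mathcal E(0)-\mathcal E(U)\le-D\ell_\star(0)(U)=\int_0^1D^2\ell_\star(tf)(f,U)\,dt\le A_0(f,U)+C\zeta^2\|U\|.$$
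Also $\mathcal E(0)\asymp x$ and $nx^{2+a}=1/n$. Averaging the hypothesis over $\pi$ and applying Cauchy–Schwarz, we find that
$$\frac{cc_0}n-r_n\le\mathbb E_0A_0(\tilde f,U)+C\zeta^2\,\mathbb E_0(\bar{\mathcal L}\|U\|)\le C\sqrt{r_n}\,(n^{-1/2}+\zeta^2)\le C\sqrt{r_n/n}.$$
This forces $r_n\ge c_1/n$. ∎
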